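# A Cut-Based Mehrotra-Type Algorithm with Maximal Steps Can Need Order $n^{3/2}$ Iterations to Halve the Gap

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Zhang and Zhou proposed a cut-based Mehrotra-type algorithm for $P_*(\kappa)$ linear complementarity problems, with an iteration bound that grows like $n^{3/2}$. We show that this exponent is attained when every corrector step is the longest one allowed by the neighborhood $\mathcal N_\infty^-(\gamma)$, as the algorithm prescribes. For every fixed, sufficiently small $\gamma$, there are self-dual linear programs and noncentral starting points for which halving the gap takes $\Omega(n^{3/2})$ iterations. Neither the maximal steps nor a restriction on $\gamma$ can be dropped. Under the step cap assumed in the original analysis, the exponent is exactly $1$ for fixed parameters. For self-dual linear programs and fixed $\gamma>1/4$, it is at most $1$.

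**Keywords** linear complementarity problems; Mehrotra-type predictor-corrector algorithm; iteration lower bound; wide neighborhood.

**MR(2010) Subject Classification** 90C05; 90C33; 90C51

## 1. Introduction

Mehrotra's method [1] computes its centering parameter from the length $\alpha_a$ of an affine scaling step. Salahi, Peng and Terlaky [2] made a feasible version polynomial by switching to a constant parameter whenever the predictor or the corrector step is short. With a damped corrector they obtained $O(nL)$ iterations, where $L=1+\log((x^0)^{\rm T}s^0/\varepsilon)$. Salahi and Terlaky [3] proposed cutting $\alpha_a$ instead. Li, Zhang and Zhou [4] carried the cut over to $P_*(\kappa)$ linear complementarity problems (LCPs), weighted the second-order term by $\alpha_a^2$, and obtained $O(n^{3/2}L)$ iterations for fixed parameters. Later $O(nL)$ bounds, such as [5], concern other algorithms.

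The bound of [4] multiplies two worst cases: a predictor step of order $n^{-1/2}$ and a corrector step of order $n^{-1}$. There is reason to doubt that both can persist. Because of the weight $\alpha_a^2$, a short predictor step makes the corrector almost a pure centering step, and centering should soon permit longer steps. We show that this reasoning is right for capped steps and can fail for maximal ones.

- With maximal steps and fixed small $\gamma$, halving the gap of a self-dual linear program can take $\Omega(n^{3/2})$ iterations (Theorem 3.9). This matches the upper bound for these problems.
- With the step cap assumed in the analysis of [4], the bound improves to $O(nL)$ for $P_*(\kappa)$ LCPs with fixed parameters, and the exponent of $n$ is optimal. The bound $O(nL)$ also holds for maximal steps on self-dual linear programs when $\gamma>1/4$ (Theorem 4.1).

The closest earlier result is that of Todd and Ye [6], who showed that long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [7] obtained order $\sqrt n$, up to logarithms, for methods that follow the central path closely. The exponential bound of [8] uses exponentially large $L$, so it does not determine the factor in front of $L$. These results cover whole classes of methods, while ours concerns one algorithm and is superlinear in $n$ for constant $L$. Cartis [9] gave examples where a large second-order term prevents convergence. In our example the short steps come from the centering direction itself.

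Several ingredients have precedents: repeated constraints in [7], polygons with many sides in [10], cyclic matrices on which a Newton method cycles in [11], and the covering argument of [12].

Products of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. We write
$$x(\alpha)=x+\alpha\Delta x,\qquad \mu=x^{\rm T}s/n,\qquad \mu(\alpha)=x(\alpha)^{\rm T}s(\alpha)/n.$$
A superscript $+$ marks an updated value. We call $(x_i,s_i)$ a *pair* and $x_is_i$ its *product*.

## 2. Preliminaries

The problem is
$$s=Mx+q,\qquad x,s\ge0,\qquad x^{\rm T}s=0.\tag{1}$$
The matrix $M$ is $P_*(\kappa)$ if $u^{\rm T}Mu\ge-4\kappa\sum_i\max\{u_i(Mu)_i,0\}$ for all $u$. A skew-symmetric $M$ is $P_*(\kappa)$ for every $\kappa\ge0$, and (1) is then the self-dual linear program $\min\{q^{\rm T}x:Mx+q\ge0,\ x\ge0\}$. The neighborhood $\mathcal N_\infty^-(\gamma)$ consists of the strictly feasible points whose products are all at least $\gamma\mu$.

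The predictor and corrector directions of [4] solve
$$\Delta s^a=M\Delta x^a,\qquad s\Delta x^a+x\Delta s^a=-xs,\tag{2}$$
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\sigma\mu e-xs-\alpha_a^2\Delta x^a\Delta s^a.\tag{3}$$
Mehrotra's rule is $\sigma=(g_a/x^{\rm T}s)^3$, where $g_a=(x+\alpha_a\Delta x^a)^{\rm T}(s+\alpha_a\Delta s^a)$. For skew-symmetric $M$ we have
$$g_a=(1-\alpha_a)x^{\rm T}s,\qquad \mu(\alpha)=(1-\alpha+\alpha\sigma)\mu.\tag{4}$$

Our examples are easier to describe in the following form.

**Definition 2.1** *A block consists of $d$ pairs, positive integer multiplicities $m_1,\dots,m_d$, and a $d$-dimensional affine subspace of $R^{2d}$ whose directions satisfy $\sum m_i\Delta x_i\Delta s_i=0$. Its size is $\sum m_i$. Sums and means over a block are weighted by the $m_i$.*

A block is a skew-symmetric LCP of the same size. To see this, choose a maximal set $T$ for which the forms $\Delta x_i$, $i\in T$, are independent on the direction space. If $\Delta x_T=0$ and $\Delta s_{T^c}=0$, then $\Delta x=0$, and polarizing the defining identity gives $\Delta s_T=0$. So after exchanging $x_i$ and $s_i$ for $i\notin T$, the block reads $s=Mx+q$ with ${\rm diag}(m)M$ skew-symmetric.

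Now make $m_i$ copies of pair $i$, and put the entry $M_{ij}/m_j$ between copies of $i$ and $j$. The resulting matrix is skew-symmetric. Exchanges do not affect (2) and (3), and equal copies stay equal because these systems have unique solutions.

## 3. Algorithm and complexity analysis

The algorithm of [4] is the following.

**Algorithm 1**

Input: $0<\gamma\le\beta<\frac1{4\kappa+3}$, $\varepsilon>0$ and $(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$. Put $p_2=\frac{17+19\kappa}{32\gamma}$ and $p_1=p_2\sqrt{(1+4\kappa)(2+4\kappa)}$. While $x^{\rm T}s\ge\varepsilon$, repeat:

1. (Predictor) Solve (2) and find the largest feasible $\alpha_a\le1$. If $g_a\le\varepsilon$, take this step and stop.
2. (Cut) Replace $\alpha_a$ by $\min\{\alpha_a,\alpha_1\}$, where $\alpha_1=\frac1{1+\kappa}\big(1-(\frac{\gamma(t+\kappa)}{1-\gamma})^{1/3}\big)$ and $t=\max_i\frac{\Delta x_i^a\Delta s_i^a}{x_is_i}$.
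3. (Corrector) Solve (3) with Mehrotra's rule, and find the largest $\alpha_c\le1$ that keeps the point in $\mathcal N_\infty^-(\gamma)$.
4. (Safeguard) If $\alpha_c<\frac\gamma{4p_1n}$, repeat Step 3 with $\sigma=\frac\beta{1-\beta}$.
5. Move to $(x(\alpha_c),s(\alpha_c))$.

Since $t\le1/4$, we have $\alpha_1\ge0.37/(1+\kappa)$. The text of [4] also cuts $\alpha_a$ in Step 4. Our results allow any decrease of $\alpha_a$ there.

**Remark 3.1** To make the gap decrease for general $M$, the analysis in [4, (14)] assumes in addition that steps do not exceed
$$\bar\alpha=\frac1{p_2}\min\Big\{\frac16\Big(1-\big(\tfrac\beta{1-\beta}\big)^{1/3}\Big),\frac{13a_0}{160}\Big\},\qquad a_0=\min\Big\{\frac{0.37}{1+\kappa},\sqrt{\frac\gamma{(4\kappa+1)n}}\Big\}.\tag{5}$$
By (4), skew-symmetric problems need no cap. We call the version with steps $\min\{\alpha_c,\bar\alpha\}$ the *capped algorithm* and treat it in Section 4.

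Our example is the direct sum of two blocks. The first, the *clock*, keeps the predictor step short.

**Lemma 3.1** *There are absolute constants $B\in\mathbb N$ and $\alpha_0>0$ with the following property. For every large integer $J$, there is a block of size $BJ^2+2J+1$ with a positive point whose products all equal $1$. From this point take any steps of length at most $\alpha_0$ along (3), using the largest feasible $\alpha_a$ and Mehrotra's rule. Then every iterate with $\mu\ge1/2$ has $\alpha_a\le6/J$ and $x(\alpha)s(\alpha)\ge0.8\mu(\alpha)e$ for $0\le\alpha\le\alpha_0$.*

**Proof** See the Appendix. □

The second block, the *slow block*, has parameters $h,\gamma,G,E,K$, chosen in this order. The numbers $h\le\alpha_0/20$ and $\gamma$ are small, and the integers $G,E,K$ are large, each in terms of its predecessors. Constants in $O(\cdot)$ may depend on $h$, those in $O_\gamma(\cdot)$ also on $\gamma$, and those in $O_G(\cdot)$ also on $\gamma$ and $G$.

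Let $i$ run over $1,2,3$ cyclically and $j$ over $0,\dots,K$. Let $\chi_j$ be $1$ for even $j$ and $0$ for odd $j$, and put
$$\ell_i=y_i+4hy_{i+1},\qquad \eta=100K(G/2-0.025-z),\qquad \phi=\sum_j jp_j .$$
The slow block has four layers, in which $\nu,\nu',z,\zeta$ are free scalars. The letters $p_j$ denote its variables in the rest of this section.

| Layer | Pairs | Multiplicity | Equations |
|---|---|---|---|
| rotor | $(y_i,\bar y_i)$ | $E^3K^2$ | $\sum y_i=1,\quad \bar y_i=\nu+\frac{3(y_{i+1}-y_{i-1})}{1-6h}-\frac{v_i+4hv_{i-1}}E$ |
| relay | $(v_i,\lambda_i)$ | $E^2K^2$ | $\sum v_i=G,\quad \lambda_i=\nu'+\ell_i+\pi_i/E$ |
| detector | $(\pi_i,d_i)$ | $EK^2$ | $\sum\pi_i=G-\frac{100\phi}{EK},\quad d_i=z-v_i$ |
| brake | $(p_j,\xi_j)$, $(p_*,\xi_*)$ | $1$ | $\sum p_j=100,\quad \xi_j=\zeta-j\eta+\frac{j^2}2-\chi_j\xi_*,\quad p_*=100+\sum\chi_jp_j$ |

We add one *idle* pair, whose second entry is fixed at $1$, with multiplicity between $E^3K^2$ and $\frac32E^3K^2$.

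The number of free parameters equals the number of pairs. The four layers contribute
$$-E^2K^2\Delta v^{\rm T}\Delta\ell,\quad E^2K^2\Delta v^{\rm T}\Delta\ell+EK^2\Delta v^{\rm T}\Delta\pi,\quad -EK^2\Delta v^{\rm T}\Delta\pi+\Delta\eta\Delta\phi,\quad -\Delta\eta\Delta\phi$$
to the sum in Definition 2.1. So this is a block, of size at most $5E^3K^2$. It is invariant under cyclic shifts of $i$.

The rotor is a rock–paper–scissors game. Centering steps of length about $18h$ carry it from corner to corner without approaching the center. The relay ends each such step at the right place and then forces a run of short steps. During this run the brake can make $p_*$ oscillate $K$ times, which costs order $K^2$ iterations. The detector switches the brake on or off. We will use that switch to find a starting point from which the pattern repeats $K$ times.

Take the clock with $J=E^3K$, and start the slow block with mean product $1$. By (4), both blocks then keep the same mean product $\mu$.

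**Lemma 3.2** *Suppose that the previous steps did not use the safeguard, had lengths at most $\alpha_0$, and had total length at most $K$. Then $\alpha_a$ is determined by the clock and is not cut. Moreover $1-1/E\le\sigma\mu\le\mu\le1$, and each pair $(x,s)$ of the slow block, with product $w$, satisfies*
$$s\Delta x+x\Delta s=\tau-w\quad\text{for some }\tau\text{ with }|\tau-1|\le1/E.\tag{6}$$

**Proof** By induction and (4), $\mu\ge1-18K/J$. Squaring (2) and summing over the slow block gives
$$\sum m_ix_is_i\big((\Delta x_i^a/x_i)^2+(\Delta s_i^a/s_i)^2\big)=\sum m_ix_is_i\le5E^3K^2\mu.$$
Its relative predictor increments are therefore at most $K\sqrt{5E^3/\gamma}<J/6$ in absolute value. So the clock determines $\alpha_a$, and $\alpha_a\le6/J<\alpha_1$. The same inequality gives $\alpha_a^2|\Delta x_i^a\Delta s_i^a|\le90/E^3$. □

The steps described below preserve these hypotheses, so we use Lemma 3.2 without further mention. Define the *speed* of a pair as $\min\{|\Delta x/x|,|\Delta s/s|\}$. If $u$ is either of the two ratios, (6) gives
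$$w(\alpha)=w+\alpha(\tau-w)+\alpha^2\Delta x\Delta s,\qquad \Delta x\Delta s=u(\tau-w)-u^2w.\tag{7}$$

**Lemma 3.3** *For a pair of the slow block, the following hold.*

1) *The $\alpha\in(0,1]$ with $w(\alpha)\ge\gamma\mu(\alpha)$ form an interval $(0,\hat\alpha]$. Its endpoint is continuous in the data, and $\hat\alpha\ge\min\{1,1/(2|\Delta x\Delta s|)\}$.*

2) *If $w\le2$, the speed is at most $1$, and $0<\alpha\le1/4$, then $\gamma\mu<w(\alpha)\le2$.*

3) *If $w\le2$ and $0\le\alpha\le\sqrt\gamma/4$, then $w(\alpha)\le2$.*

**Proof** 1) The function
$$\frac{w(\alpha)-\gamma\mu(\alpha)}{\alpha^2}=\frac{1-\alpha}{\alpha^2}(w-\gamma\mu)+\frac{\tau-\gamma\sigma\mu}\alpha+\Delta x\Delta s$$
is strictly decreasing on $(0,1]$, and $\tau-\gamma\sigma\mu\ge1/2$.

2) We have $w(\alpha)=(1-\alpha^2u^2)w+\alpha(1+\alpha u)(\tau-w)$. This increases with $w$, so it suffices to substitute $w=\gamma\mu$ and $w=2$.

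3) Since $\Delta x\Delta s\le(\tau-w)^2/(4w)$, we have $w(\alpha)\le\big(\sqrt w+\frac{\alpha(\tau-w)}{2\sqrt w}\big)^2$. This is at most $w$ if $w\ge\tau$, and less than $2$ otherwise. □

We first study the *free rotor*, which has $\nu=3$, all $\tau=1$, and no term in $v$. Equivalently,
$$\bar y_i=\tfrac3{1-6h}(y_i+2y_{i+1}-6h).$$
For $b\in[0.9,1.1]$, let $Y(b)$ be its point with $y_3=hb$ and $\ell_2=\ell_3$. In the next lemma the implied constants are absolute.

**Lemma 3.4** *At $Y(b)$ all six variables are at least $h/2$. The ray from $Y(b)$ in the direction (6) meets the line $\ell_1=\ell_3$ at a step length $A(b)$, and there $y_1=h(4b-3)+O(h^2)$. Both $A(b)$ and $P(b):=1/(\Delta\ell_2-\Delta\ell_3)$ equal $h(12b+6)+O(h^2)$.*

**Proof** Up to factors $1+O(h)$,
$$y=(1,\ h(b+4),\ hb),\qquad \bar y=3\,(1,\ h(3b-2),\ 2).$$
The products sum to $\nu=3$, so $\Delta\nu=0$. Put $X=h\Delta y_2$ and $Z=\Delta y_3$. Up to $O(h)$ in each coefficient, the equations of pairs 2 and 3 are
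$$(4b+2)X=\tfrac13,\qquad -2bX+2Z=\tfrac13 .$$
Hence $X=1/(12b+6)+O(h)$ and $Z=1/6+bX+O(h)$.

Up to factors $1+O(h)$, we have $\ell_1-\ell_3=1$ and $\Delta\ell_2-\Delta\ell_3=\Delta\ell_3-\Delta\ell_1=X/h$. This gives $A(b)$ and $P(b)$. At the endpoint, $y_3=hb+A(b)Z=h(4b+1)+O(h^2)$, and $\ell_1=\ell_3$ gives $y_1=y_3-4h+O(h^2)$. □

Call an iterate *regular* if $|\nu-3|\le E^{-1/2}$ and all products of the slow block outside the rotor are at most $2$. The next lemma shows that each layer has little effect on the one before it.

**Lemma 3.5** *At a regular iterate, the following hold.*

1) *The increments in the first three layers are $O_G(1)$. The vectors $\bar y,\Delta y,\Delta\bar y$ are within $O_G(E^{-1/2})$ of those of the free rotor at $y$. The safeguard is not used, and the step preserves $|\nu-3|\le E^{-1/2}$.*

2) *$|\Delta\lambda_i|\le2\|\Delta\ell\|_\infty+1$ for all $i$.*

3) *If $z\ge G/2-0.02$, every brake pair has speed at most $|\Delta\eta/\eta|+1/2$.*

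4) *If two of the $v_i$ are at most $\gamma^{-3}$, the remaining relay pair has $\lambda_i,\Delta\lambda_i=O_\gamma(1/G)$. This pair and all detector and brake pairs have speed at most $1$.*

**Proof** 1) Let $j_0\in\{0,\dots,K\}$ be nearest to $\eta$, and put $k=|j-j_0|$. Since $\xi_*\le0.02$,
$$\xi_j\ge\max\{\gamma/200,\ k(k-1)/2-0.02\}.$$
Let $S^2$ be the sum of $\xi\Delta p^2/p+p\Delta\xi^2/\xi$ over the brake. Squaring (6) gives $S^2=O_\gamma(K)+2\Delta\eta\Delta\phi$. The Cauchy–Schwarz inequality gives
$$|\Delta\phi|=\Big|\sum(j-j_0)\Delta p_j\Big|\le S\Big(2\sum(j-j_0)^2\xi_j^{-2}\Big)^{1/2}=O_\gamma(S).$$
Thus $S$ and $|\Delta\phi|$ are $O_\gamma(K(1+|\Delta z|))$. Also $0\le\phi\le100K$.

Each of the first three layers has one triple of variables with bounded sum. The other triple has bounded differences, and its least entry is bounded because the products are. Since all products are at least $\gamma/2$, these eighteen variables lie in a compact subset of the positive orthant that is independent of $E$ and $K$.

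Without the terms containing $1/E$, their Newton system is block triangular. Each diagonal block is nonsingular, since $s\Delta x+x\Delta s=0$ and $\Delta x^{\rm T}\Delta s=0$ force $\Delta x=\Delta s=0$. The omitted terms are $O_G((1+\|\Delta\|)/E)$, where $\Delta$ collects the increments of these layers. This proves the first two assertions.

In the brake, $|\Delta p\Delta\xi|\le S^2=O_G(K^2)$. Since $n\ge E^6K^2$, Lemmas 3.1 and 3.3 give $\alpha_c\ge1/n$, so the safeguard is not used. Summing (6) over the rotor gives $\Delta\nu=3-\nu+O_G(1/E)$, which preserves the bound on $\nu$.

2) Insert $\Delta v_i=(\tau_i-w_i-v_i\Delta\lambda_i)/\lambda_i$ into $\sum\Delta v_i=0$. We have $\sum v_i/\lambda_i\ge G^2/6$ and $\sum1/\lambda_i\le2G/\gamma$. So $-\Delta\nu'$ is a weighted mean of the $\Delta\ell_i$, up to $O_\gamma(1/G)$, which proves 2). In the same way, $\Delta z$ is a weighted mean of the $\Delta v_i$, up to $O_\gamma(1/G)$.

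3) Here $\eta\le-K/2$ and $\xi_j\ge j|\eta|$ for $j\ge1$. Hence $\sum_{j\ge1}p_j=O(K^{-1}\log K)$ and $\sum_{j\ge1}|\Delta p_j|=O(S/K)=O_G(1)$. So $\Delta p_0$ and $\Delta p_*$ are $O_G(1)$, and by (6) so are $\Delta\xi_0$ and $\Delta\xi_*$. It follows that
$$|\Delta\xi_j/\xi_j|\le|\Delta\eta/\eta|+O_G(1/K),\qquad j\ge1.$$
Now (6) gives $\Delta p_j=O_G(p_j)$ for $j\ge1$. Therefore $\Delta p_0$ and $\Delta p_*$ are $O_G(K^{-1}\log K)$, which settles the two remaining pairs.

4) The free rotor has $\Delta y=O_\gamma(1)$ by compactness, so $\Delta\lambda=O_\gamma(1)$ by 2). The two small $v_i$ have $\lambda_i\ge\gamma^4/2$. Hence all $\Delta v_i$, and also $\Delta z$, are $O_\gamma(1)$. The remaining $v_i$ is at least $G-2\gamma^{-3}$, so (6) gives the claims about its pair.

Two of the $d_i$ exceed $G/2$. Their pairs have speed $O_\gamma(1/G)$ and $\pi_i,\Delta\pi_i=O_\gamma(1/G)$. The third $\pi_i$ therefore exceeds $G/2$ and has increment $O(1)$. Finally, $\Delta\eta/\eta=O_\gamma(1/G)$, and 3) applies. □

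Let $\mathcal W=[0.99,1.01]\times[0.01,0.1]$. A regular iterate is a *launch point* with parameters $(b,\omega)\in\mathcal W$ if
$$\|y-Y(b)\|\le\sqrt\gamma,\qquad 0.005\le v_1\le0.2,\qquad v_2\le25h,\qquad 18h\Delta v_2=\omega .$$

**Lemma 3.6** *The step from a launch point has length at most $20h$. It ends at a regular iterate with $v_1\le1/2$, $0.98\omega\le v_2\le1.02\omega$ and $\lambda_1\le200\gamma$. There, with $b^+:=y_1/h$,*
$$|b^+-(4b-3)|\le0.01,\qquad (y_2,y_3,y_1)=Y(b^+)+O(\gamma).$$

**Proof** By Lemmas 3.5(4) and 3.3(2), relay pair 3, the detector, the brake and the idle pair cannot end a step of length at most $1/4$, and their products stay at most $2$. Also $\lambda_i=\ell_i-\ell_3+O(\gamma)$, and the same holds for the increments.

By Lemma 3.4, $\lambda_1\in[0.9,1.1]$, and $\lambda_1(\alpha)$ vanishes at some $\alpha'=A(b)+O(\sqrt\gamma)$. On $[0,\alpha']$ the rotor variables exceed $h/3$, so the rotor products exceed $\gamma$. Both entries of relay pair 2 increase, to at most $0.11$ and $1.1$.

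For relay pair 1, (6) gives $\Delta v_1=(\tau-w)/\lambda_1+v_1/\alpha'>0$. Thus $0.005\le v_1(\alpha)\le1/2$ on $[0,\alpha']$. This pair therefore ends the step, with $\lambda_1\le200\gamma$ and $\alpha_c=\alpha'-O(\gamma)$.

At that point $\ell_1-\ell_3=O(\gamma)$, and Lemma 3.4 gives the claims about $y$. The claim about $v_2$ follows from $|\alpha_c/(18h)-1|\le0.01$. □

Number the iterates $k=0,1,\dots$ from the end of this step. Put $P=P(b^+)\in[17h,19h]$, and let $k^*$ be the first index with $v_3<5P/4$. We call these $k^*$ steps the *crossing*.

**Lemma 3.7** *The crossing is finite and has total length $O(\gamma)$. Its iterates are regular. Along its segments, the products of the slow block outside the rotor are at most $2$, and $0.9\omega\le v_2\le1.1\omega$. If $k\le k^*$ and $v_3\le2P$, then*
$$\Delta v_3=\frac{v_3}{\gamma\mu}\Big(1-\frac{v_3}P+O(\sqrt\gamma)\Big).\tag{8}$$
*If in addition $k<k^*$, then $v_3^+=v_3-P+O(\sqrt\gamma)$.*

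**Proof** Assume inductively that the iterate is regular and that the length used so far is at most $\sqrt\gamma$. By Lemmas 3.4 and 3.5, $\Delta y$, $\Delta\bar y$ and $\Delta\lambda$ are $O(1)$, and $\lambda_2\ge1/2$. Hence $\Delta v_2=O(1)$. The difference $\Lambda=\lambda_3-\lambda_1$ starts above $-200\gamma$ and satisfies
$$\Delta\Lambda=1/P+O(\sqrt\gamma).$$
We show that every step allowed by the neighborhood ends with $\lambda_3=O(\gamma)$. Then $\Lambda\le O(\gamma)$, so the total length is $O(\gamma)$. Lemma 3.3(3) closes the induction, and the bound on $v_2$ follows. The crossing is finite because its steps are at least $1/n$.

Write $w=v_3\lambda_3$. By (6),
$$v_3\lambda_3(\alpha)+\lambda_3v_3(\alpha)=(2-\alpha)w+\alpha\tau\le4.\tag{9}$$
Thus $\lambda_3^+\le4/v_3$ and $v_3^+\ge\gamma v_3/5$. This settles the case $v_3>\gamma^{-3}$. It also shows that the first iterate with $v_3\le\gamma^{-3}$ has $v_3\ge\gamma^{-2}/5$, and hence $\lambda_3=O(\gamma)$.

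Now let $5P/4\le v_3\le\gamma^{-3}$ and $\lambda_3=O(\gamma)$. Lemma 3.5(4) gives $\Delta\lambda_3=1/P+O(\sqrt\gamma)$, so $v_3\Delta\lambda_3\ge1.24$ and $\Delta v_3<0$. By (9), $\alpha(v_3\Delta\lambda_3-\tau)\le w$, whence $\lambda_3^+\le7\lambda_3$. So the step has length $O(\gamma)$.

During such a step, the products of the rotor and of relay pair 2 stay above a positive constant depending only on $h$. By Lemmas 3.5(4) and 3.3(2), only relay pair 3 can end it. The next iterate thus has $w=\gamma\mu$. If the crossing continues, it has $\lambda_3\le\gamma/P$, so the constant in $\lambda_3=O(\gamma)$ does not grow.

In particular, $w=\gamma\mu$ whenever $v_3\le2P$, and (8) follows from (6). If this product is on the boundary both before and after a step, (4) and (7) give $\alpha\Delta v_3\Delta\lambda_3=-(\tau-\gamma\sigma\mu)$. This is the last assertion. □

The length of the crossing, counted in iterations, depends sharply on $\omega$. Put $N=\lfloor\gamma K^2/200\rfloor$.

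**Lemma 3.8** *If $\omega=0.01$, then $k^*<N$. If $\omega=0.1$, then $k^*>N$.*

**Proof** Let $\omega=0.01$. Throughout the crossing, $z\ge\max v_i\ge(G-0.011)/2$. By Lemma 3.5(1), (3) and (7), all $|\Delta x\Delta s|$ in the slow block are $O_G(1)$. Lemma 3.3(1) then bounds the steps below independently of $K$. So $k^*=O_G(1)<N$.

Let $\omega=0.1$, and consider the polygonal path through the iterates of the crossing. It begins with $\eta<0$. At some point of it $v_1=v_3$, and there
$$z=\max v_i+\min d_i\le(G-0.09)/2+12/G,$$
so $\eta\ge K$. Thus $\eta$ passes through $0,1,\dots,K$ in this order.

When $\eta=j$, we have $\xi_{j'}\ge0.48(j'-j)^2$, and therefore $\sum_{j'\ne j}p_{j'}\le14$. Hence $p_*\ge186$ for even $j$ and $p_*\le114$ for odd $j$. Put $u=\Delta p_*/p_*$. Since $p_*\le200$, summing over the steps gives
$$\sum\alpha|u|\ge K/3.$$

For $w=p_*\xi_*$ we have $|u(\tau-w)|\le u^2w/2+2/w$. So (7) gives
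$$\tfrac\gamma4(\alpha u)^2\le w-w^++2\alpha+4\alpha^2/\gamma .$$
By Lemma 3.7, the right sides sum to at most $2+O(\gamma)\le3$. The Cauchy–Schwarz inequality yields $k^*\ge\gamma K^2/108>N$. □

We can now prove the main result.

**Theorem 3.9** *There is an absolute constant $\gamma_0>0$ with the following property. Fix admissible $\kappa,\beta,\gamma$ with $\gamma\le\gamma_0$. There is $c=c(\gamma)>0$ such that, for every sufficiently large $n$, some problem (1) with skew-symmetric $M\in R^{n\times n}$ has a starting point in $\mathcal N_\infty^-(\gamma)$ from which Algorithm 1, with maximal steps, needs at least $cn^{3/2}$ iterations to halve the gap.*

**Proof** *A continuous return map.* Let $[\,\cdot\,]$ denote truncation to $[0,1]$. For a launch point, define
$$\omega^+=\begin{cases}1,&k^*<N,\\ [18h\Delta v_3]\text{ at iterate }N,&k^*=N,\\ 0,&k^*>N.\end{cases}$$
By Lemma 3.3(1), the iterates, $b^+$ and $P$ depend continuously on the launch point. So $k^*$ is locally constant unless some iterate $k$ of the crossing has $v_3=5P/4$.

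In that case Lemma 3.7 shows that $k^*=k+1$, that $\Delta v_3<0$ at iterate $k$, and that $18h\Delta v_3>1$ at iterate $k+1$. At nearby points $k^*\in\{k,k+1\}$. Thus $\omega^+$ is locally $0$ if $k\ge N$, and locally $1$ if $k<N$. Hence $\omega^+$ is continuous.

If $(b^+,\omega^+)\in\mathcal W$, then $k^*=N$. By Lemmas 3.6 and 3.7, the crossing then ends at a launch point with these parameters, after the indices $2,3,1$ are renamed $1,2,3$.

*Starting points.* For $(b,\psi)\in\mathcal Q=[0.98,1.02]\times[3/4,5/4]$, set
$$v_1=0.05,\quad v_2=\psi P(b),\quad \lambda_2=\gamma/v_2,\quad \lambda_3=d_3=\pi_1=\pi_2=1/G,$$
$$\xi_0=1/100,\quad \xi_*=1/200,\quad p_j=1/\xi_j\ \ (j\ge1),\quad y_3=hb,\quad \nu=3 .$$
The equations of the block determine the other variables of the four layers continuously, with $y=Y(b)+O(\gamma)$. The relay products are approximately $0.05$, exactly $\gamma$, and approximately $1$. The detector and brake products are close to $1$.

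Choose the idle variable to make the mean product $1$. It equals $1+O_G(1/E)$, so the point is regular. Let $U_0(b,\psi)=(b,[18h\Delta v_2])$. By Lemma 3.5(4) and (6),
$$\Delta v_2=(v_2/\gamma)(1-\psi+O(\gamma)).$$
The second component of $U_0$ is therefore $1$ for $\psi=3/4$ and $0$ for $\psi=5/4$. Consequently $U_0$ has Brouwer degree $-1$ on $\Omega_0=U_0^{-1}({\rm int}\,\mathcal W)\subset{\rm int}\,\mathcal Q$. All degrees are taken with respect to the center of $\mathcal W$.

*Induction.* Let $r<K$, and suppose that $\Omega_r$ is an open set with these properties:

- On $\overline\Omega_r$, iterate $r(N+1)$ is a launch point with continuous parameters $U_r$.
- $U_r$ maps $\partial\Omega_r$ into $\partial\mathcal W$ and has nonzero degree.

Define $U_{r+1}=(b^+,\omega^+)$ on $\overline\Omega_r$, and let $R(b,\omega)=(b,0.11-\omega)$. By Lemmas 3.6 and 3.8, whenever $U_r$ lies on a side of $\mathcal W$, the point $RU_{r+1}$ lies strictly beyond that side. So the linear homotopy from $U_r$ to $RU_{r+1}$ avoids the center on $\partial\Omega_r$, and $U_{r+1}$ has nonzero degree.

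The set $\Omega_{r+1}=U_{r+1}^{-1}({\rm int}\,\mathcal W)$ has its closure inside $\Omega_r$. By excision, it inherits both properties. Each round of $N+1$ steps has total length less than $1$, so Lemma 3.2 applies to all $K$ rounds.

A nonzero degree implies $\Omega_K\ne\emptyset$. From any point of $\Omega_K$, the algorithm performs $K(N+1)\ge\gamma K^3/200$ iterations in which the gap and $g_a$ stay above $n/2$. Finally, $n=\Theta(K^2)$, with constants depending only on $\gamma$. Every large $n$ is obtained by adjusting the multiplicity of the idle pair. □

## 4. Capped steps and narrower neighborhoods

The example depends on long steps that keep the rotor away from the central path. When centering steps cannot do this, the short steps can be amortized.

**Theorem 4.1** *Fix admissible $\kappa,\beta,\gamma$, and let $\varepsilon\le(x^0)^{\rm T}s^0$.*

1) *For skew-symmetric $M$, Algorithm 1 stops within $O(n^{3/2}L)$ iterations.*

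2) *For skew-symmetric $M$ and $\gamma>1/4$, it stops within $O(nL)$ iterations.*

3) *For every $P_*(\kappa)$ matrix, the capped algorithm stops within $O(nL)$ iterations. For infinitely many $n$, it needs $\Omega(n)$ iterations to halve the gap of some skew-symmetric problem.*

**Proof** Here $c,C>0$ depend only on the fixed parameters. Put $a=\alpha_a$, $w=xs/\mu$, $D=\|w-e\|_1\le2n$ and $Q=\|\Delta x\Delta s\|_1/\mu$. Let $r$ be the right side of the second equation in (3), divided by $\sqrt{\mu xs}$.

By [4, Lemmas 3.1 and 3.3, Corollaries 3.5 and 3.10] and the $P_*(\kappa)$ inequality,
$$-xs\le a^2\Delta x^a\Delta s^a\le a^2xs/4,\qquad -\kappa n\mu\le(\Delta x^a)^{\rm T}\Delta s^a\le n\mu/4,$$
$$\|\Delta x^a\Delta s^a\|_1\le(\kappa+\tfrac12)n\mu,\qquad Q\le(\kappa+\tfrac12)\|r\|^2,\qquad \Delta x^{\rm T}\Delta s\le p_2n\mu,$$
with $p_2$ as in Algorithm 1. For skew-symmetric $M$ we may put $\kappa=0$ in these estimates. By [4, Theorem 3.2], $a\ge a_0$ after Step 2.

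*Progress.* Let $\alpha$ be the step taken, and write $\mu^+=(1-\alpha\delta)\mu$. We claim that
$$\max\{n^{-1/2},\ a,\ 1-\sigma\}\le C\delta.\tag{10}$$
For skew-symmetric $M$, this follows from $\delta=1-\sigma$. For the capped algorithm, $\kappa a^2\le a(1-a)$ and (5) give
$$\delta\ge1-\sigma-a(1-a)-13a_0/160 .$$
In a safeguard step, this is at least $1/6$. Under Mehrotra's rule, $1-3(1+\kappa)a\le\sigma\le(1-3a/4)^2$, so $\delta\ge a/3$. This proves (10).

*Step length.* If $\sigma\ge\gamma/(1-\gamma)$ and $0\le\theta\le4/5$, the quoted estimates give
$$x_i(\theta)s_i(\theta)-\gamma\mu(\theta)\ge\theta\mu\big((1-\gamma)\sigma-\gamma a^2(\kappa+\tfrac14)-2\theta Q\big)\ge\theta\mu(\gamma/2-2\theta Q).$$
If $\sigma<\gamma/(1-\gamma)$, the safeguard was not used and $1-\sigma>1/2$. Hence every iteration satisfies
$$\alpha_c\ge\min\{4/5,\ \gamma/(4Q)\},\qquad\text{or both }\ \alpha_c\ge c/n\ \text{ and }\ \delta\ge c.\tag{11}$$

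*Size of the direction.* Since $\sum w_i=n$,
$$\sum(1-w_i)^2/w_i=\sum(1-w_i)/w_i\le D/(2\gamma).$$
By (10) and the quoted estimates, $r$ differs from $\sigma(e-w)/\sqrt w$ by a vector of norm at most $C\delta\sqrt n$. Therefore
$$\|r\|^2\le D/(2\gamma)+Cn\delta.\tag{12}$$
In particular $Q\le Cn$, and (11) gives $\alpha_c\ge c/n$. Together with (10), this proves 1).

*Amortization.* Let $\Pi$ subtract from a vector its mean. Then
$$(1-\alpha\delta)(w^+-e)=(1-\alpha)(w-e)+\Pi(\alpha^2\Delta x\Delta s-\alpha a^2\Delta x^a\Delta s^a)/\mu .$$
The map $\Pi$ at most doubles the 1-norm, and it has no effect here when $M$ is skew-symmetric. Put $\rho=1/2$ in case 2) and $\rho=2\kappa+1$ in case 3). Using $D^+\le2n$ and (12),
$$D^+\le D-\alpha\Big(1-\frac{\alpha\rho}{2\gamma}\Big)D+Cn\alpha\delta .$$
The bracket is at least $1-1/(4\gamma)>0$ in case 2), and at least $1/2$ in case 3) by (5).

Sum over all iterations but the last. Since $\sum\alpha\delta\le L$, we obtain $\sum\alpha D\le CnL$. By (12),
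$$\sum\alpha(Q+n\delta)\le CnL .$$
Each term is at least $c$. This follows from (10) when $\alpha\ge\min\{4/5,\bar\alpha\}\ge c/\sqrt n$, and from (11) otherwise. The upper bounds in 2) and 3) follow.

For the lower bound in 3), run the capped algorithm on the clock alone. For large $J$ we have $\bar\alpha\le\alpha_0\le\alpha_c$, and neither the cut nor the safeguard acts. While $\mu\ge1/2$, each iteration reduces $\mu$ by at most $18\bar\alpha/J=O(1/n)$. □

## 5. Conclusion

For self-dual linear programs and fixed small $\gamma$, the worst-case number of iterations needed to halve the gap is $\Theta(n^{3/2})$ for Algorithm 1, but only $O(n)$ for its capped version. Taking the longest admissible step thus costs a factor of order $\sqrt n$ in the worst case.

The constants $\gamma_0$ and $c$ in Theorem 3.9 are very small, and the starting point comes from a degree argument, so the example says nothing about typical behavior. We have not determined the exponent for maximal steps with $\gamma_0<\gamma\le1/4$, the sharp dependence on $\kappa$, or whether the full product $n^{3/2}L$ is attained for growing $L$.

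## 6. Appendix

**Proof of Lemma 3.1** The notation here is local. Choose a large absolute constant $F$, then a large $B$ and a small $\alpha_0$, and finally a large $J$. Put $W=\sqrt F$. Constants $C$ are absolute, and constants $C_F$ depend only on $F$.

The clock has one pair $(y,\bar y)$ of multiplicity $BJ^2$, and pairs $(p_j,\xi_j)$ of multiplicity $1$ for $-J\le j\le J$. With $\eta=J(1-y)$ and $\phi=\sum jp_j$, its equations are
$$\bar y=1-\frac\phi{BJ},\qquad \sum p_j=F,\qquad \xi_j=\zeta-j\eta+\frac{j^2}2,$$
where $\zeta$ is free. The two parts contribute $-J\Delta y\Delta\phi$ and $J\Delta y\Delta\phi$ to the sum in Definition 2.1, so this is a block. Start at $y=1$ and $p_j=1/\xi_j$, with $\zeta>0$ chosen so that $\sum p_j=F$. By symmetry $\phi=0$, so all products equal $1$.

Put $w_j=p_j\xi_j/\mu$ and $D=\sum|w_j-1|$. We show that a step of length at most $\alpha_0$ from an iterate with $\mu\ge1/2$ preserves
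$$0.8\le w_j\le W,\qquad D\le F,\qquad \eta\ge0.\tag{13}$$
These conditions give $|y\bar y/\mu-1|\le F/(BJ^2)$, so they imply the required bound on all products. Since $|\bar y-1|\le F/B$, they also give $0.4\le y\le1$ and $\eta\le0.6J$.

*Geometry.* Let $j_0$ and $j_1$ be the integers nearest and second nearest to $\eta$. Put $k_j=|j-j_0|$, and let $d(\eta)$ be the distance from $\eta$ to $\mathbb Z+\frac12$. Then
$$\xi_{j_1}-\xi_{j_0}=d(\eta),\qquad \xi_j\ge0.4/F\ \text{ for all }j,\qquad \xi_j\ge k_j^2/4\ \text{ for }j\ne j_0,j_1.$$
The $p_j$ with $j\ne j_0,j_1$ sum to at most $14W\le F/2$. Hence $\xi_{j_0}\le4/W$ and $\xi_{j_1}\le1$.

Put $c_j=p_j/\xi_j$, $\bar j=\sum jc_j/\sum c_j$ and $V=\sum c_j(j-\bar j)^2$. We have $\sum c_j\ge F/40$, which gives $|\bar j-j_0|\le2$. Also $V\le\sum c_jk_j^2\le CW/\xi_{j_1}^2$. Consequently
$$\frac{|j-\bar j|}{\xi_j}\le\frac{C\sqrt W}{\xi_{j_1}}\ \text{ for all }j,\qquad \frac{|j-\bar j|}{\xi_j}\le\frac8{k_j}\ \text{ for }k_j\ge2.\tag{14}$$

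*Directions.* Suppose that
$$\Delta p_j/p_j+\Delta\xi_j/\xi_j=g_j,\quad |g_j|\le2,\qquad \Delta y/y+\Delta\bar y/\bar y=g .$$
Eliminating $\Delta\zeta$ through $\sum\Delta p_j=0$ gives
$$\Delta\xi_j=(\bar j-j)\Delta\eta+\frac{\sum p_ig_i}{\sum c_i},\qquad \Big(\frac1y+\frac V{B\bar y}\Big)\Delta\eta=-Jg-\frac{\sum(j-\bar j)p_jg_j}{B\bar y}.\tag{15}$$
The fraction in the first formula is at most $80$ in absolute value. The bracket in the second lies in $[1,2.6]$. Moreover $|j-\bar j|p_j\le C_F/(1+k_j)$.

*Predictor.* Here $g=g_j=-1$, so $J/3\le\Delta\eta\le2J$ and $|\Delta y/y|\le5$. Put $u_j^a=\Delta\xi_j/\xi_j$. The increments of $\xi_{j_0}$ and $\xi_{j_1}$ differ by $\pm\Delta\eta$, so $\max|u_j^a|\ge J/(6\xi_{j_1})$. The ratio test gives $1/\alpha_a=\max_j\max\{-u_j^a,1+u_j^a\}$. With (14), this yields
$$\frac{\xi_{j_1}}{C\sqrt W}\le\alpha_aJ\le6.\tag{16}$$
The numbers $f_j=\alpha_a^2u_j^a(1+u_j^a)$ satisfy $-\alpha_a^2/4\le f_j\le1$ and $|f_j|\le C(1+k_j)^{-2}$.

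*Corrector.* Now $g=-3\alpha_a+O(J^{-2})$ and $g_j=\sigma/w_j-1+f_j$. Thus $|g_j|\le2$ and
$$|g_j|\le C\big(|w_j-1|+J^{-1}+(1+k_j)^{-2}\big).$$
The last term of (15) is therefore at most $C_F/B$ in absolute value. Since $\alpha_aJ\ge1/C_F$, we get $\alpha_aJ\le\Delta\eta\le4\alpha_aJ$. By (16),
$$\frac{d(\eta)+0.4/F}{C\sqrt W}\le\Delta\eta\le24.\tag{17}$$
In particular, $\eta$ increases. By (14) and (15), $|\Delta\xi_j/\xi_j|\le C_F/(1+k_j)$. Hence $e_j=\Delta p_j\Delta\xi_j/\mu$ satisfies
$$|e_j|\le C_F\big(|w_j-1|+(1+k_j)^{-2}\big).$$

*Preservation of (13).* With $\alpha'=\alpha/(1-\alpha+\alpha\sigma)\in[\alpha,2\alpha]$, the update is
$$w_j^+=w_j+\alpha'\big(\sigma(1-w_j)+f_jw_j+\alpha e_j\big).$$
For small $\alpha_0$, each $w_j$ changes by at most $0.1$, and $D^+\le D+\alpha'(CW-D/2)$. This preserves $D\le F$. The bracket is positive when $w_j\le0.9$, which preserves $w_j\ge0.8$.

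The bracket is always at most $2$. It is negative when $w_j\ge3$ and $k_j\ge\bar k$, for an absolute constant $\bar k$. Therefore $w_j^+\le4+4T_j$, where $T_j$ is the total length of the steps so far, including the present one, that began with $k_j<\bar k$.

By (17), a step increases $\eta$ by at most $24\alpha_0\le0.2/F$, and so
$$T_j\le C\sqrt W\int_{|\eta-j|\le\bar k+1}\frac{{\rm d}\eta}{d(\eta)+0.2/F}\le CF^{1/4}\log F .$$
For large $F$ this gives $w_j^+\le\sqrt F=W$. Thus (13) is preserved, and (16) completes the proof. □

## References

[1] S. MEHROTRA. *On the implementation of a primal-dual interior point method*. SIAM J. Optim., 1992, **2**(4): 575–601.

[2] M. SALAHI, J. PENG, T. TERLAKY. *On Mehrotra-type predictor-corrector algorithms*. SIAM J. Optim., 2007, **18**(4): 1377–1397.

[3] M. SALAHI, T. TERLAKY. *Mehrotra-type predictor-corrector algorithm revisited*. Optim. Methods Softw., 2008, **23**(2): 259–273.

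[4] Weihua LI, Mingwang ZHANG, Yiyuan ZHOU. *A Mehrotra-type predictor-corrector algorithm for $P_*(\kappa)$ linear complementarity problems*. J. Math. Res. Appl., 2012, **32**(3): 297–312.

[5] Yiyuan ZHOU, Mingwang ZHANG, Zhengwei HUANG. *On complexity of a new Mehrotra-type interior point algorithm for $P_*(\kappa)$ linear complementarity problems*. J. Inequal. Appl., 2019, Article 6.

[6] M. J. TODD, Yinyu YE. *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*. Ann. Oper. Res., 1996, **62**: 233–252.

[7] A. DEZA, E. NEMATOLLAHI, T. TERLAKY. *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*. Math. Program., 2008, **113**(1): 1–14.

[8] X. ALLAMIGEON, P. BENCHIMOL, S. GAUBERT, M. JOSWIG. *Log-barrier interior point methods are not strongly polynomial*. SIAM J. Appl. Algebra Geom., 2018, **2**(1): 140–178.

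[9] C. CARTIS. *Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming*. Appl. Numer. Math., 2009, **59**(5): 1110–1119.

[10] M. J. D. POWELL. *On the number of iterations of Karmarkar's algorithm for linear programming*. Math. Program., 1993, **62**: 153–197.

[11] I. BEN GHARBIA, J. Ch. GILBERT. *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*. Math. Program., 2012, **134**: 349–364.

[12] P. ZGLICZYŃSKI, M. GIDEA. *Covering relations for multidimensional dynamical systems*. J. Differential Equations, 2004, **202**(1): 32–58.
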